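# Category Halving in Mixed-Input Bayesian Optimization: Improved Regret Bounds and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural damage diagnosis calls for optimizing a noisy function of one categorical input and $d$ continuous inputs. For $m$ categories under a multioutput Gaussian process prior, Huang *et al.* bound the Bayesian regret of Thompson sampling by $O(\sqrt{mT^{1+\alpha}\log T})$, assuming Lipschitz paths and information gain $O(T^\alpha)$ per category. We run Thompson sampling in stages and discard half of the categories after each stage. The prior and the horizon $T\ge m\ge2$ are known, and the correlation between categories is arbitrary. Under the same two assumptions, the regret is $O\big(\sqrt{m^{1-\alpha}T^{1+\alpha}\log T/(\log m)^{1+\alpha}}\big)$. This order is worst-case optimal over all policies when $0<\alpha<d/(d+4)$, $m$ is large, and $m^{1+\kappa}\le T\le m^{1/\kappa}$ for a fixed $\kappa>0$. For uniformly smooth, nondegenerate categories and $T\ge m\,\mathrm{polylog}(m)$, the regret is $O(\sqrt{mT/\log m})$, which is also worst-case optimal for large $m$. In these two ranges, Thompson sampling without halving is worse by factors of order $(\log m)^{(1+\alpha)/2}$ and $\sqrt{\log m}$.**

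***Index Terms*—Bayesian optimization, Bayesian regret, categorical inputs, multioutput Gaussian process, Thompson sampling.**

## I. Introduction

Diagnosing a damaged structure means finding a location, which is categorical, and a severity, which is continuous. Each candidate costs one run of a finite element model, and neighboring locations respond similarly. Huang *et al.* [1] therefore model the categories jointly by a multioutput Gaussian process (MGP) and search by Thompson sampling (TS). Their main theorem is

$$BayesRegret(T)=O\big(\sqrt{mT^{1+\alpha}\log T}\big).\tag{1}$$

Nguyen *et al.* [2] had given the same bound for independent categories. Both results build on the information gain analysis of [3], [4].

Later work has sharpened the dependence on $T$ for a single smooth output. Following Scarlett [5], high-probability bounds of order $\sqrt T$ up to logarithms were proved for upper confidence bounds [6] and for TS [7]. Zheng [8] obtained expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel. These results do not address categories. With no continuous input, Bubeck and Liu [9] showed that TS has regret $O(\sqrt{mT})$ for every prior on bounded rewards, and that some prior forces this order on every policy.

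It is thus natural to regard $\sqrt{mT}$ as the limit of any improvement of (1). For Gaussian priors it is not. We show that half of $n$ categories can be discarded at an expected cost of $O(1/\log n)$ times the current regret of TS. TS then needs to run on all categories for only $T/\log m$ rounds.

The article makes three contributions:

1) a halving lemma for arbitrary Gaussian processes, and an algorithm built on it;
2) two regret bounds, one under the assumptions of [1] and one for smooth categories (Theorem 1);
3) matching lower bounds, both for all policies and for TS (Theorem 2).

Table I summarizes the results.

**Table I. Worst-case order of the regret, in the ranges where both Theorems 1 and 2 apply**

| Priors | TS | Optimal, attained by Algorithm 1 |
|---|---|---|
| Assumptions 1 and 2 | $\sqrt{m^{1-\alpha}T^{1+\alpha}\log m}$ | $\sqrt{m^{1-\alpha}T^{1+\alpha}/(\log m)^{\alpha}}$ |
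| Assumption 3 | $\sqrt{mT}$ | $\sqrt{mT/\log m}$ |

Several ideas come from earlier work. The schedule is that of sequential halving [10]. The benefit of ignoring arms in Bayesian bandits appears in [11], [12]. Our use of hypercontractivity follows the study of Gaussian maxima in [13]. Gaussian suprema are sparsified in [14], [15] with an error measured against the whole expected supremum, whereas we need an error that vanishes relative to the regret. The smooth case uses the square-root potential of [16], quantization of the optimal action [17], Auerbach bases as in [18], and localization in the spirit of [5]–[8]. The lower bounds adapt the testing argument of [19].

Section II fixes the setting, and Section III presents the method and its upper bounds. Section IV gives the lower bounds, and Section V concludes. The remaining proofs are in the Appendix.

## II. Review of Mixed-Input Bayesian Optimization

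There are $m\ge2$ categories. Category $a$ has a nonempty compact domain $\mathcal X_a\subset[0,1]^d$ and an objective $f_a$. For $z=(a,x)$, write $f(z)=f_a(x)$. For a set $S$ of categories, let $\mathcal Z_S$ be the set of their inputs and let $f_S^*=\max_{\mathcal Z_S}f$. Put $M_a=\max f_a$ and $f^*=\max_aM_a$.

The prior on $f$ is a known centered Gaussian process with continuous paths and variance at most one. In round $t$, a policy chooses $z_t$ and observes $y_t=f(z_t)+\epsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Its Bayesian regret is

$$BayesRegret(T)=\mathbb E\sum_{t=1}^T\{f^*-f(z_t)\}.$$

Given the data $\mathcal D_t$, we have $f=\mu_t+g_t$, where $g_t$ is centered Gaussian with standard deviation $\sigma_t(\cdot)$. Conditional expectation given $\mathcal D_t$ is written $\mathbb E_t$.

*TS on $S$* draws one path from the joint posterior and evaluates its maximizer over $\mathcal Z_S$, breaking ties by a fixed measurable rule. Let $Z^*$ be the corresponding maximizer of $f$, and let $\nu_t$ be its posterior law. Given $\mathcal D_t$, the point $z_{t+1}$ has law $\nu_t$ and is independent of $f$. Hence

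$$\rho_t:=\mathbb E_t[f_S^*-f(z_{t+1})]=\mathbb E_t\,g_t(Z^*),\qquad \bar\rho_t:=\mathbb E\rho_t.\tag{2}$$

The algorithm in [1] draws each category separately, but its analysis assumes that the selected category has the posterior law of the best one. A joint draw guarantees this property, so TS means a joint draw throughout. The two versions agree when the categories are independent.

## III. Thompson Sampling With Category Halving

### A. Convolved Processes

The MGP in [1], [20] has the form $f_a=\sum_jk_{j,a}\star W_j$, with independent white noises $W_j$ and Gaussian smoothing kernels $k_{j,a}$. The covariance within category $a$ is then

$$\sum_jw_{j,a}^2\exp\big(-\|x-x'\|^2/(4l_{j,a}^2)\big).\tag{3}$$

Our assumptions concern only the law of each $f_a$ separately. They therefore allow any number of latent processes and any pattern of sharing.

### B. Algorithm

**Algorithm 1: TS with category halving.**

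1. Set $J=\lceil\log_2m\rceil$ and $S_0=\{1,\dots,m\}$. Split the $T$ rounds into stages of lengths $L_0,\dots,L_{J-1}$ that differ by at most one.
2. For $j=0,\dots,J-1$:
   - Run TS on $S_j$ for $L_j$ rounds, conditioning on all past data.
   - If $j<J-1$, let $S_{j+1}$ maximize the posterior mean of $f^*_U$ over the subsets $U\subset S_j$ of size $\lceil|S_j|/2\rceil$.

Thus $n_j:=|S_j|=\lceil m2^{-j}\rceil\ge2$. The search over subsets can be replaced by the greedy deletion in the proof of Lemma 1. That procedure evaluates $O(n_j^2)$ posterior expectations and has the same guarantees.

### C. Convergence Analysis

The first two assumptions are those of [1], with constants common to all categories.

*Assumption 1:* The Lipschitz constant of each $f_a$ satisfies $P(\mathrm{Lip}(f_a)>u)\le A\exp(-u^2/s^2)$ for all $u>0$.

*Assumption 2:* Let $\gamma_a(n)$ be the maximum information gain about $f_a$ from $n$ evaluations of $f_a$. Then $\gamma_a(n)\le\Gamma n^\alpha$ for all $a$ and $n$, where $0\le\alpha<1$.

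The third assumption is an alternative to the first two.

*Assumption 3:* For an integer $k\ge3d+2$, each $f_a$ is the restriction of a centered Gaussian field on $[0,1]^d$ with $C^k$ paths and $\mathbb E\|f_a\|_{C^k}\le B$. Moreover, for some $b>0$,
$$\mathrm{Var}(f_a(x)-f_a(x'))\ge b^2\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X_a.$$

The covariance (3) satisfies Assumption 3 for every $k$ if the length scales and $\sum_jw_{j,a}^2$ stay in fixed compact subsets of $(0,\infty)$. Indeed, all derivatives then have bounded variance, so Sobolev embedding gives $B$, and the lower bound follows directly from (3).

The constants $C,c>0$ may change from line to line. They depend only on $d$, $\sigma$, and the constants in the hypotheses in force. They never depend on $m$, $T$, or the correlation between categories.

***Theorem 1:*** *Let $T\ge m\ge2$, and run Algorithm 1.*

*(a) Under Assumptions 1 and 2,*
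$$BayesRegret(T)\le C\sqrt{\frac{m^{1-\alpha}\,T^{1+\alpha}\log T}{(\log m)^{1+\alpha}}}.$$

*(b) Under Assumption 3, let $\lambda=2k/(3k+3d+1)\in(\frac12,\frac23)$. If $T\ge m(\log_2m)^{1+5/(2\lambda-1)}$, then*
$$BayesRegret(T)\le C\sqrt{\frac{mT}{\log m}}.$$

Part (a) improves (1) by the factor $m^{\alpha/2}(\log m)^{(1+\alpha)/2}$. The power of $m$ comes from a routine use of concavity, and the logarithmic factor comes from halving. For the model (3), taking $k$ large shows that $T\ge m(\log_2m)^{17}$ suffices in part (b).

To prove the theorem, let $R_j$ be the sum of $\bar\rho_t$ over stage $j$, with $S=S_j$ in (2). The regret has a sampling part and a discarding part:

$$BayesRegret(T)=\sum_jR_j+\sum_jL_j\,\mathbb E[f^*-f^*_{S_j}].\tag{4}$$

The next two lemmas bound the second part in terms of the first. They use none of Assumptions 1–3.

***Lemma 1 (Halving):*** *For each $n\ge2$ there is $r_n\in[0,1)$, with $1-r_n\le C/\log n$ and $C$ absolute, that has the following property. Let $|S|=n$, let $\mu$ be continuous on $\mathcal Z_S$, and let $g$ be a centered Gaussian process with continuous paths. Put $V_U(r)=\mathbb E\max_{\mathcal Z_U}(\mu+rg)$. Then some $S'\subset S$ of size $\lceil n/2\rceil$ satisfies*
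$$V_S(1)-V_{S'}(1)\le256\,\{V_S(1)-V_S(r_n)\}.$$

In words, discarding half of the categories costs little more than shrinking the uncertainty by a fraction $1/\log n$.

***Lemma 2:*** *For $j<J-1$,*
$$\mathbb E[f^*_{S_j}-f^*_{S_{j+1}}]\le\frac{CR_j}{L_j\log n_j}.$$

The other two lemmas bound the regret of one stage. In both, TS runs for $L$ rounds after an arbitrary history, on a set of $n$ categories that may depend on that history. The sum of $\bar\rho_t$ over these rounds is denoted by $R$.

***Lemma 3:*** *Under Assumptions 1 and 2, for any $T\ge\max(L,m)$,*
$$R\le C\sqrt{n^{1-\alpha}L^{1+\alpha}\log T}.$$

***Lemma 4:*** *Under Assumption 3,*
$$R\le C\sqrt{nL}+C\sqrt{\log m}\;m^\lambda L^{1-\lambda}.$$

*Proof of Theorem 1:* We have $T/(2J)\le L_j\le2T/J$ and $n_j\le2m2^{-j}$. Since $\log_2n_j\ge\max(1,J-1-j)$, we also have $J/\log_2n_j\le j+2$. The last sum in (4) is at most $T\sum_{j<J-1}\mathbb E[f^*_{S_j}-f^*_{S_{j+1}}]$. Lemma 2 therefore gives

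$$BayesRegret(T)\le C\sum_{j<J}(j+2)R_j.$$

By Lemma 3, the terms decay geometrically up to the factor $j+2$, which proves (a). By Lemma 4, with $L=T/J$, the sum is at most

$$C\sqrt{mL}\,\big\{1+(\log m)^{5/2}(m/L)^{\lambda-1/2}\big\}.$$

The condition on $T$ keeps the bracket bounded, which proves (b). ∎

Taking $n=m$ and $L=T$ in Lemmas 3 and 4 gives the upper bounds for TS in Table I.

## IV. Lower Bounds Through Benchmark Priors

In this section every $\mathcal X_a$ is $[0,1]^d$. The priors depend on $m$ and $T$, but the constants with which they satisfy the assumptions do not.

***Theorem 2:*** *The following statements hold for all sufficiently large $m$.*

*(a) Fix $0<\alpha<d/(d+4)$ and $\kappa>0$, and let $m^{1+\kappa}\le T\le m^{1/\kappa}$. There is a prior satisfying Assumptions 1 and 2 under which every policy has regret at least*
$$c\sqrt{m^{1-\alpha}T^{1+\alpha}/(\log m)^\alpha}.$$
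*There is another under which TS has regret at least $c\sqrt{m^{1-\alpha}T^{1+\alpha}\log m}$. Both priors have independent categories.*

*(b) Let $T\ge m\log m$. There is a convolved process satisfying Assumption 3 under which every policy has regret at least $c\sqrt{mT/\log m}$. There is another under which TS has regret at least $c\sqrt{mT}$.*

Both parts rest on the following lemma.

***Lemma 5:*** *Let $T\ge m$ and $\varepsilon_0=10^{-6}$. Suppose that the $f_a$ are independent and identically distributed given a random element $G$. Suppose also that a threshold $v=v(G)$, numbers $\zeta,\Delta>0$, and an integer $1\le n_0\le T/2$ satisfy three conditions:*

1. *$P(M_1>v\mid G)\le1/m$ and $P(M_1>v+\zeta)\ge1/(41m)$.*
2. *$P(f^*-M_1<\Delta)\le\varepsilon_0$.*
3. *If an event $E$ is decided by a randomized procedure that knows $G$ and makes fewer than $n_0$ adaptive noisy evaluations of $f_1$, then $P(E,\,M_1>v)\le(P(E)+\varepsilon_0)/m$.*

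*Then every policy has regret at least $c\min(T\zeta,\,mn_0\Delta)$. If $n_0=\lceil500T/m\rceil$, then TS has regret at least $cT\Delta$.*

In both benchmark priors, $\Delta/\zeta$ has order $\log m$. Testing a typical category costs $\Delta$ per round, while missing the best category may cost only $\zeta$ per round. TS keeps paying the larger price.

## V. Conclusion

Halving the categories improves the bound of [1] under its own assumptions, and it attains the optimal worst-case order in the two ranges of Theorem 2.

The results have several limitations. The prior and the horizon must be known, so fitting hyperparameters is not covered. The constants in Lemma 1 are very large, so the theorems concern orders of growth and do not predict a gain for the 25 segments studied in [1]. We do not know whether Theorem 1(a) is sharp when $T$ is superpolynomial in $m$, or how far the smoothness in Assumption 3 can be reduced.

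## Appendix: Proof of Convergence

### A. Facts Used

**(F1)** If $\xi$ is a centered Gaussian process independent of $\psi$, then $r\mapsto\mathbb E\max(\psi+r\xi)$ is convex and even. It is therefore nondecreasing for $r\ge0$.

**(F2)** (Hypercontractivity [21, Ch. 11].) If $\xi,\xi'$ are copies of a centered Gaussian process with correlation $\varrho\in[0,1]$, then $P(\xi\in E,\,\xi'\in E)\le P(\xi\in E)^{2/(1+\varrho)}$.

**(F3)** (Gaussian concentration [22].) If $\xi$ is centered Gaussian and $\mathbb E\|\xi\|\le B$, then $P(\|\xi\|>B+u)\le e^{-u^2/(\pi B^2)}$. The maximum of $m$ such norms, however dependent, thus has $L^2$ norm at most $CB\sqrt{\log m}$. Also, $\mathbb E[\|\xi\|1_E]\le CB\sqrt{\log m}/m$ when $P(E)=1/m$.

**(F4)** ([3, Lemmas 5.3 and 5.4].) Along any $n$ points of category $a$, the successive posterior variances given the earlier points sum to at most $2\gamma_a(n)/\log(1+\sigma^{-2})$.

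**(F5)** ([22, Ch. 13].) On a class of sets of VC dimension $V$, the expected largest difference between a law and the empirical law of $K$ independent samples is at most $C\sqrt{V/K}$. Unions and intersections of two sets in $\mathbb R^D$, each defined by a polynomial inequality of degree at most two, form a class with $V\le CD^2$.

**(F6)** Let $\bar\Phi$ be the standard normal tail. If $\phi$ is uniform on the unit sphere of $\mathbb R^D$, then $P(\sqrt D\phi^{(1)}>u)\le e^{-u^2/2}$ for $u\ge0$, where $\phi^{(1)}$ is its first coordinate [23]. The density of $\sqrt D\phi^{(1)}$ is proportional to $(1-u^2/D)^{(D-3)/2}$. Hence this probability is $(1+o(1))\bar\Phi(u)$, uniformly for $0\le u\le C\sqrt{\log D}$.

### B. Proof of Lemma 1

If $n<4^{27}$, take $r_n=0$ and let $S'$ contain a category that maximizes $\mu$. Then $V_{S'}(1)\ge V_S(0)$ by (F1), as required.

Otherwise, set
$$\tau^2=\frac{\log4}{\log(n/4)}\le\frac1{26},\qquad r_0^2=1-25\tau^2,\qquad r=r_n=\sqrt{1-24\tau^2}.$$
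We claim that every $U\subset S$ with $|U|>n/2$ contains a category $a$ such that

$$V_U(r)-V_{U\setminus a}(r)\le\frac8{|U|}\{V_U(1)-V_U(r)\}.\tag{5}$$

Let $g'$ be an independent copy of $g$, and consider the field $\mu+r_0g+tg'$ for real $t$. Let $F(t)$, $F_a(t)$, and $F_{-a}(t)$ be its maxima over the categories in $U$, $\{a\}$, and $U\setminus a$. All three are convex in $t$. Define

$$u_a=(F_a(\tau)-F_{-a}(\tau))_+,\qquad u_a'=(F_a(-\tau)-F_{-a}(-\tau))_+,$$
$$\mathcal B=F(5\tau)+F(-3\tau)-2F(\tau)\ge0.$$

Since $r_0^2+\tau^2=r^2$, the left side of (5) equals $\mathbb Eu_a$. By (F1), $\mathbb E\mathcal B\le2\{V_U(1)-V_U(r)\}$.

Convexity gives
$$F(5\tau)\ge3F_a(\tau)-2F_a(-\tau),\qquad F(-3\tau)\ge2F_{-a}(-\tau)-F_{-a}(\tau).$$
When $u_a>0$, we have $F(\tau)=F_a(\tau)$, so adding these inequalities yields $\mathcal B\ge u_a-2u_a'$. At most one $u_a$ is positive. Hence

$$\mathcal B\ge\sum_{a\in U}(u_a-2u'_a)_+\ge\sum_{a\in U'}\{u_a-2\min(u_a,u_a')\}\quad\text{for any }U'\subset U.\tag{6}$$

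Take $U'=\{a\in U:P(u_a>0)\le2/|U|\}$. The events $\{u_a>0\}$ are disjoint, so $|U'|\ge|U|/2$.

The fields $r_0g\pm\tau g'$ have the same law. Their correlation $\varrho$ is nonnegative and satisfies $2/(1+\varrho)=1+\tau^2/r_0^2\ge1+\tau^2$. For $a\in U'$, (F2) therefore gives

$$\mathbb E\min(u_a,u_a')\le\int_0^\infty P(u_a>w)^{1+\tau^2}dw\le(4/n)^{\tau^2}\,\mathbb Eu_a=\tfrac14\mathbb Eu_a.$$

Taking expectations in (6) shows that $\sum_{a\in U'}\mathbb Eu_a\le4\{V_U(1)-V_U(r)\}$. This proves (5).

Now start from $U=S$, and repeatedly delete the category that minimizes the left side of (5). Since $V_U(1)\le V_S(1)$, each deletion multiplies $V_S(1)-V_U(r)$ by at most $1+8/|U|$. After reaching a set $S'$ of size $\lceil n/2\rceil$, the product of these factors is at most $e^{8\log2}=256$. Finally, $V_{S'}(1)\ge V_{S'}(r)$ by (F1), and $1-r\le24\tau^2$. ∎

### C. Proof of Lemma 2

Write $S=S_j$, $r=r_{n_j}$, and
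$$W_t=\mathbb E_tf_S^*-\mathbb E_t\max_{\mathcal Z_S}(\mu_t+rg_t).$$
Evaluating the second maximum at $Z^*$ and using (2) gives $W_t\le(1-r)\rho_t$.

Given $\mathcal D_t$ and $z_{t+1}$, we have $g_t=\xi+g_{t+1}$, where $\xi=\mu_{t+1}-\mu_t$ is centered Gaussian and independent of $g_{t+1}$. By (F1), under this conditioning,
$$\mathbb E\max(\mu_t+\xi+rg_{t+1})\ge\mathbb E\max(\mu_t+r\xi+rg_{t+1}).$$
Thus $W_t$ is a supermartingale.

The mean of $W$ at the end of the stage is therefore at most $(1-r)\bar\rho_t$ for every $t$ in the stage. Averaging over $t$ bounds it by $(1-r)R_j/L_j$. It remains to apply Lemma 1 to the posterior at the end of the stage. ∎

### D. Proof of Lemma 3

We follow [3], [4]. Choose a $1/T$-net of each $\mathcal X_a$, with $N\le CmT^d$ points in total. Let $[z]$ be the nearest net point in the category of $z$.

Assumption 1 gives $\mathbb E\max_a\mathrm{Lip}(f_a)\le C\sqrt{\log m}$. The same bound holds for $\mu_t$ by Jensen's inequality. Assumption 1 also gives $|\sigma_t(z)-\sigma_t([z])|\le C/T$.

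With $\beta=\sqrt{2\log(NT)}\le C\sqrt{\log T}$,
$$\mathbb E_t\,g_t([Z^*])\le\beta\,\mathbb E_t\sigma_t([Z^*])+Ne^{-\beta^2/2}.$$
Since $z_{t+1}$ and $Z^*$ have the same conditional law, (2) implies
$$\bar\rho_t\le C\sqrt{\log T}\,\{\mathbb E\sigma_t(z_{t+1})+1/T\}.$$

Suppose category $a$ is evaluated $T_a$ times in these $L$ rounds. Additional data can only reduce a Gaussian posterior variance. Hence (F4) and concavity give
$$\sum_t\sigma_t^2(z_{t+1})\le C\sum_{a:T_a>0}T_a^\alpha\le Cn^{1-\alpha}L^\alpha.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### E. Proof of Lemma 4

Let $S$ be the active set, and let $\Lambda=\max_a\|f_a\|_{C^k}$. By (F3), $\mathbb E\Lambda^2\le C\log m$. We may let TS continue beyond $L$ rounds, since this only adds nonnegative terms.

*Step 1: Regret relative to a partition.* Condition on $\mathcal D_t$. Let $\mathcal P$ be a Borel partition of $\mathcal Z_S$ into at most $N$ parts. Put
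$$\mathrm{osc}=f(Z^*)-\inf_{P^*}f,\qquad Q_s=\sum_{P\in\mathcal P}\sqrt{\nu_s(P)},$$
where $P^*$ is the part containing $Z^*$. We show that, over any $\ell$ consecutive times $s\ge t$,

$$\frac1\ell\sum_s\mathbb E_t\rho_s\le\mathbb E_t\,\mathrm{osc}+C\Big\{\frac{Q_t}{\sqrt\ell}+\sqrt{\log\ell}\,\Big(\frac N\ell\Big)^{2/3}+\frac N\ell\Big\}.\tag{7}$$

Fix $s$, write $p_P=\nu_s(P)$, and omit parts with $p_P=0$. Let $e_P(z)=\mathbb E_s[g_s(z)\mid Z^*\in P]$. Bounding $\inf_Pf$ by the $\nu_s$-average of $f$ on $P$ gives
$$\rho_s\le\mathbb E_s\,\mathrm{osc}+\sum_P\int_Pe_P\,d\nu_s.$$

Suppose $z$ is evaluated next. Let $q$ be the Gaussian density of $w=y_{s+1}-\mu_s(z)$, and let $p$ be its density given $Z^*\in P$. Then $p\le q/p_P$, and $q$ has variance at most $\bar v^2=1+\sigma^2$. Put $h_P(z)^2=\int(\sqrt p-\sqrt q)^2\le2$.

We use the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, whose last term is at most $q/p_P$. With $w_0=\bar v\sqrt{2\log\ell}$, it gives

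$$e_P(z)=\int w\,(p-q)\le2\bar vh_P+w_0h_P^2+\frac1{p_P}\int(w-w_0)_+\,q\le2\bar vh_P+w_0h_P^2+\frac{\bar v}{\ell p_P}.\tag{8}$$

By Bayes' rule, the mean of $\sqrt{\nu_{s+1}(P)}$ after evaluating $z$ is $\sqrt{p_P}\,(1-h_P(z)^2/2)$. So $Q_s$ is a supermartingale, and the quantities $I_s=\sum_P\sqrt{p_P}\int_Ph_P^2\,d\nu_s$ satisfy
$$\sum_s\mathbb E_tI_s\le2Q_t\le2\sqrt N.$$

The Cauchy–Schwarz and Hölder inequalities, together with $h_P^2\le2^{1/3}h_P^{4/3}$, give
$$\sum_P\int_Ph_P\,d\nu_s\le\sqrt{I_sQ_s},\qquad\sum_P\int_Ph_P^2\,d\nu_s\le2^{1/3}I_s^{2/3}N^{1/3}.$$
Insert these bounds in (8), sum over $s$, and apply the same two inequalities again. This proves (7).

*Step 2: Choice of the partition.* Let $1/\delta$ be an integer. Divide each active domain into *cells* by intersecting it with a partition of $[0,1]^d$ into cubes of side $\delta$. On each cell, $f$ is within $\xi=C\Lambda\delta^k$ of a polynomial of degree less than $k$. Let $D$ be the dimension of the space of such polynomials.

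Let $E$ be a Borel subset of a cell with $\nu_t(E)>0$, and put $\nu_E=\nu_t(\cdot\mid E)$. Choose an Auerbach basis $(\varphi_i)$ of the polynomial space in $L^1(\nu_E)$. Thus $\|\varphi_i\|_1=1$, and outside one common null set every polynomial $\psi$ in the space equals $\sum_ic_i\varphi_i$ with $|c_i|\le\|\psi\|_1$.

Let $E'$ consist of that null set and the points of $E$ where $\sum_i|\varphi_i|>4D$. Markov's inequality gives $\nu_t(E')\le\nu_t(E)/4$. For $\theta\in(0,1]$, rounding each $\varphi_i$ to precision $\theta/D$ splits $E\setminus E'$ into at most $(C/\theta)^D$ parts. On each part, every $\psi$ oscillates by at most $\theta\|\psi\|_{L^1(\nu_E)}$.

Fix an integer $I\ge1$. In each cell $E_0$, apply this construction successively for $i<I$, with
$$E_{i+1}=E_i',\qquad\theta_i=\frac1{16(i+1)^2}.$$
Stop early if a null set is reached, and keep the remainder as one part. Since $\nu_t(E_i)\le4^{-i}\nu_t(E_0)$, the resulting partition satisfies

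$$Q_t\le C\sum_{\text{cells }E_0}\sqrt{\nu_t(E_0)},\qquad N\le Cm\delta^{-d}I^{2D+1}.\tag{9}$$

If $Z^*\in E_i\setminus E_{i+1}$, apply the oscillation bound to the polynomial that approximates $f(Z^*)-f\ge0$. This gives
$$\mathrm{osc}\le3\xi+\theta_i\int(f(Z^*)-f)\,d\nu_{E_i}.$$

Fix $i$. Define $Z'$ by redrawing from $\nu_{E_i}$ when $Z^*$ lies in one of the disjoint sets $E_i$, and put $Z'=Z^*$ otherwise. Then $Z'$ has law $\nu_t$. By the symmetry of $g_t$,
$$\mathbb E_t[\mu_t(Z')-g_t(Z')]\le\mathbb E_t\max_{\mathcal Z_S}(\mu_t-g_t)=\mathbb E_t\mu_t(Z^*)+\rho_t.$$
Hence $-\mathbb E_tg_t(Z')\le\rho_t$, and so $\mathbb E_t[f(Z^*)-f(Z')]\le2\rho_t$.

The remainders have total mass at most $4^{-I}$, and $\mathrm{osc}\le2\Lambda$ on them. Since $2\sum_i\theta_i\le1/4$, we obtain

$$\mathbb E_t\,\mathrm{osc}\le\tfrac14\rho_t+C(\delta^k+2^{-I})\sqrt{\mathbb E_t\Lambda^2}.\tag{10}$$

*Step 3: Localization.* We claim that

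$$\mathbb E\sum_{\text{cells }E_0}\sqrt{\nu_t(E_0)}\le C\sqrt n+C\sqrt m\,\big(\bar\rho_t\,\delta^{-3d-1}\big)^{1/4}.\tag{11}$$

Call two cells $E,\tilde E$ of one category $a$ *far apart* if their distance is at least $C_1\delta$. Pick $x\in E$ and $\tilde x\in\tilde E$, and let $\chi$ be $f_a(x)-f_a(\tilde x)$ scaled to unit prior variance. Write $f_a=\chi w+f^\perp$, with $w$ deterministic and $f^\perp$ independent of $\chi$.

By Assumption 3, $w$ is $C$-Lipschitz and $w(x)-w(\tilde x)\ge bC_1\delta$. For a large enough constant $C_1$, it follows that $\inf_Ew-\sup_{\tilde E}w\ge\delta$. Thus $\sup_Ef-\sup_{\tilde E}f$ increases in $\chi$ with slope at least $\delta$. It lies in $[-u,u]$ with probability at most $u/\delta$.

Let $Y$ count the far-apart pairs, over all $m$ categories, whose suprema differ by at most $u$. Then $\mathbb EY\le m\delta^{-2d-1}u$.

Call an active cell *good* if the supremum of $f$ on it is at least $f_S^*-u$. Fix one good cell in each category that has one. Every other good cell of that category is either one of its boundedly many neighbors or forms a pair counted by $Y$. So there are at most $Cn+Y$ good cells.

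Evaluating any other cell costs more than $u$, so the expected $\nu_t$-mass of those cells is at most $\bar\rho_t/u$. By Cauchy–Schwarz, the left side of (11) is at most
$$\sqrt{Cn+m\delta^{-2d-1}u}+\sqrt{m\delta^{-d}\bar\rho_t/u}.$$
Taking $u=(\bar\rho_t\delta^{d+1})^{1/2}$, or letting $u\downarrow0$ if $\bar\rho_t=0$, proves (11).

*Step 4: Recursion.* Split the rounds into consecutive blocks of lengths $\ell_i=2^i$, $i\ge0$. Let $a_i$ be the average of $\bar\rho_t$ over block $i$, and put
$$b_i=\sqrt{n/\ell_i}+\sqrt{\log m}\,(m/\ell_i)^\lambda.$$
If $\ell_i\le m$, then $a_i\le2\mathbb E\Lambda\le Cb_i$.

Otherwise, let $\varepsilon=m/\ell_i<1$, and choose $t$ in block $i-1$ with $\bar\rho_t\le a_{i-1}$. Set
$$\delta=1/\lceil\varepsilon^{-\lambda/k}\rceil,\qquad I=\lceil\log_2(1/\varepsilon)\rceil.$$
Apply (7) to block $i$, and use (9)–(11). By Young's inequality and the definition of $\lambda$,
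$$C\sqrt\varepsilon\,(a_{i-1}\delta^{-3d-1})^{1/4}\le\tfrac1{12}a_{i-1}+C'\varepsilon^{2/3}\delta^{-(3d+1)/3}\le\tfrac1{12}a_{i-1}+C''\varepsilon^\lambda.$$

We also have $\delta^k+2^{-I}\le2\varepsilon^\lambda$ and $N/\ell_i\le C\varepsilon^{1-d\lambda/k}I^{2D+1}$. Since $\frac23(1-d\lambda/k)>\lambda$, powers of $\log(1/\varepsilon)$ are absorbed. The last two terms of (7) are therefore at most $C\sqrt{\log m}\,\varepsilon^\lambda$. Altogether,
$$a_i\le\tfrac13a_{i-1}+Cb_i.$$

Because $b_{i-1}\le2^{2/3}b_i$ and $2^{2/3}<3$, induction gives $a_i\le Cb_i$ with a larger constant. Summing $\ell_ia_i$ over the blocks with $\ell_i\le L$ proves the lemma. ∎

### F. Proof of Lemma 5

Call a category *saturated* if it is evaluated at least $n_0$ times, and let $N_{\rm sat}$ count such categories. Call category $a$ *poor* if $f^*-M_a\ge\Delta$.

A procedure that knows $G$ can simulate all categories other than $a$. It can then decide whether $a$ is saturated from fewer than $n_0$ evaluations of $f_a$. Condition 3 gives
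$$P(\text{some saturated }a\text{ has }M_a>v)\le\mathbb EN_{\rm sat}/m+\varepsilon_0.$$
By condition 1, the probability that one category exceeds $v+\zeta$ while all others are at most $v$ is at least $(1-1/m)^{m-1}/41\ge1/120$.

Suppose that $\mathbb EN_{\rm sat}\le m/500$. Then, with probability at least $1/250$, the best category is unsaturated and leads by $\zeta$. The regret is at least $(T-n_0)\zeta/250$.

Otherwise, condition 2 shows that the expected number of poor saturated categories is at least $m/1000$. The regret is then at least $mn_0\Delta/1000$.

Finally, let $n_0=\lceil500T/m\rceil$. Then $N_{\rm sat}\le m/500$ always, so the first case applies. TS matches the posterior law of the best category. In every round, it therefore selects a category with fewer than $n_0$ previous evaluations with probability at least $1/250$. In expectation, at most $n_0\varepsilon_0m\le T/500$ such rounds use categories that are not poor. The regret of TS is thus at least $T\Delta/500$. ∎

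### G. Proof of Theorem 2

We apply Lemma 5 with $n_0=\lceil T/(m\log m)\rceil$ for general policies, and with $n_0=\lceil500T/m\rceil$ for TS. Put $\beta=\sqrt{\log m}$, and let $c_*\in(0,1)$ be a small constant.

*Part (b).* Let $h_0,\dots,h_m$ be independent centered processes with covariance $\exp(-\|x-x'\|^2)$. Set
$$f_a=\sqrt{1-\eta^2}\,h_0+\eta h_a,\qquad\eta^2=\frac{c_*\sigma^2}{n_0\beta^2},\qquad G=h_0.$$
This is a convolved process whose marginals do not depend on $m$ or $T$.

*Condition 1.* Write $h_1=\chi w+h^\perp$, where $\chi=h_1(0)$ is independent of $h^\perp$ and $w(x)=e^{-\|x\|^2}\ge e^{-d}$. Then $M_1$ increases in $\chi$ with slope at least $\eta e^{-d}$. So we can choose $v$ with $P(M_1>v\mid G)=1/m$.

The event $\{M_1>v,\ \chi\le2\beta\}$ has probability at least $1/m-1/m^2$. Shifting $\chi$ by $1/\beta$ reduces its density on this event by a factor of at most $e^3$. Condition 1 follows with $\zeta=\eta e^{-d}/\beta$.

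*Condition 2.* If $x_0$ maximizes $h_0$, then
$$f^*-M_1\ge\eta\Big(\max_{a\ge1}h_a(x_0)-\|h_1\|_\infty\Big).$$
The $h_a(x_0)$ are independent standard normal variables, so condition 2 holds with $\Delta=\eta\beta/2$.

*Condition 3.* Let $h_1'$ be an independent copy of $h_1$. By the chain rule for relative entropy and Pinsker's inequality, replacing $h_1$ by $h_1'$ changes the conditional probability of $E$ by at most $\sqrt{n_0}\,\eta\|h_1-h_1'\|_\infty/(2\sigma)$. Multiply by $1\{M_1>v\}$ and use (F3) to obtain
$$P(E,\,M_1>v)\le(P(E)+C\sqrt{c_*})/m.$$
Condition 3 holds for small $c_*$.

For the first value of $n_0$, both $T\zeta$ and $mn_0\Delta$ have order $\sqrt{mT/\log m}$. For the second, $T\Delta$ has order $\sqrt{mT}$. This proves (b).

*Part (a).* Here $\log n_0\asymp\log m$. Since $\alpha<d/(d+4)$, we can fix $\omega>0$ with $(2+4\omega)\alpha/d<(1-\alpha)/2$. Set
$$D=\lceil n_0^\alpha\rceil,\qquad K=\lceil D^{2+4\omega}\rceil,\qquad\eta^2=c_*\sigma^2D/n_0.$$

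Let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^D$. By (F5) and (F6), we can fix unit vectors $\phi_1,\dots,\phi_K$ with two properties:

- $|\langle\phi_i,\phi_j\rangle|\le D^{-1/3}$ for $i\ne j$;
- their empirical law differs from $\mathsf U$ by at most $CD/\sqrt K$ on every set of the class in (F5).

Take smooth bumps $\psi_i:[0,1]^d\to[0,1]$ with disjoint supports, maximum one, and Lipschitz constant at most $CK^{1/d}$. With independent $\theta_a\sim\mathcal N(0,I_D)$ and trivial $G$, define
$$f_a(x)=\eta\sum_{i=1}^K\langle\theta_a,\phi_i\rangle\psi_i(x).$$

*Assumptions 1 and 2.* The choice of $\omega$ gives $\eta K^{1/d}\le n_0^{-c}$. A union bound over $i$ then gives Assumption 1 with $A=2$ and $s=1$. Each evaluation measures $\theta_a$ along a vector of norm at most $\eta$. Hence
$$\gamma_a(n)\le\tfrac D2\log(1+n/n_0)\le n^\alpha/\alpha,$$
which is Assumption 2.

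*Conditions 1 and 2.* For $u\asymp\beta$ and $i\ne j$, near-orthogonality gives

$$P(\langle\theta_1,\phi_i\rangle>u,\ \langle\theta_1,\phi_j\rangle>u)\le e^{-u^2/(1+D^{-1/3})}\le Cu^2\bar\Phi(u)^2.\tag{12}$$

By Bonferroni's inequality, $P(M_1>\eta u)=(1-o(1))K\bar\Phi(u)$ whenever $u\asymp\beta$ and $K\bar\Phi(u)\le m^{-1/3}$.

From now on, define $u$ by $q:=\bar\Phi(u)=1/(mK)$, and take $v=\eta u$. Since $\bar\Phi(u+1/u)/\bar\Phi(u)\to1/e$, condition 1 holds with $\zeta=\eta/u\asymp\eta/\beta$.

Define $u_1,u_2$ by $K\bar\Phi(u_i)=m^{-i/3}$. With probability tending to one, $M_1\le\eta u_1$ and $f^*>\eta u_2$. Thus condition 2 holds with $\Delta=\eta(u_2-u_1)\asymp\eta\beta$.

*Condition 3.* Let $\mathcal T$ be the transcript of the procedure, including its randomness, and let $\Pi=P(M_1>v\mid\mathcal T)$. Since $\mathbb E\Pi\le1/m$, it suffices to prove

$$\mathbb E(1/m-\Pi)_+=o(1/m).\tag{13}$$

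Indeed, $P(E,\,M_1>v)=\mathbb E\Pi-\mathbb E[\Pi1_{E^c}]$ is then at most $(P(E)+o(1))/m$.

Given $\mathcal T$, the vector $\theta=\theta_1$ is Gaussian with covariance $\Sigma\preceq I$, and
$$\mathrm{tr}\,\Sigma\ge D-n_0\eta^2/\sigma^2=(1-c_*)D.$$
Put $p(\phi)=P(\langle\theta,\phi\rangle>u\mid\mathcal T)$. By Bonferroni's inequality and (12), $\Pi\ge\sum_ip(\phi_i)-\mathcal E$, where $\mathcal E\ge0$ has mean $O(u^2/m^2)$.

Each superlevel set of $p$ compares an affine function of $\phi$ with a multiple of $(\phi^\top\Sigma\phi)^{1/2}$. It therefore belongs to the class in (F5). Let $H=D^\omega$. Integrating over levels up to $Hq$, and using $\min(p,Hq)\ge p-p^2/(Hq)$, gives

$$\frac1K\sum_ip(\phi_i)\ge\int p\,d\mathsf U-\frac1{Hq}\int p^2\,d\mathsf U-CqD^{-\omega}.\tag{14}$$

With probability tending to one, $|\|\theta\|^2/D-1|\le D^{-1/3}$. On this event, (F6) gives $\mathsf U\{\phi:\langle\theta,\phi\rangle>u\}=(1+o(1))q$. Jensen's inequality then shows that $\mathbb E(q-\int p\,d\mathsf U)_+=o(q)$.

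For the second integral in (14), let $\theta'$ be a conditionally independent posterior copy of $\theta$. Both vectors are marginally standard Gaussian, and $\theta-\theta'\sim\mathcal N(0,2\Sigma)$ given $\mathcal T$. Outside an event of probability $Ce^{-cD}$, we have
$$\|\theta\|^2,\ \|\theta'\|^2\le(1+c_*)D,\qquad\|\theta-\theta'\|^2\ge2(1-2c_*)D.$$
The parallelogram law then gives $\|\theta+\theta'\|^2\le2(1+4c_*)D$. By (F6),

$$\mathbb E\int p^2\,d\mathsf U\le\mathbb E\,\mathsf U\{\phi:\langle\theta+\theta',\phi\rangle>2u\}\le e^{-u^2/(1+4c_*)}+Ce^{-cD}\le Cu^2e^{4c_*u^2}q^2.$$

We have $u^2\le C\log D$, with a constant independent of $c_*$. For small $c_*$, the last bound is therefore $o(Hq^2)$. Substituting in (14) and using $Kq=1/m$ proves (13).

For the first value of $n_0$, both $T\zeta$ and $mn_0\Delta$ have order $\sqrt{mTD}$, where $D\asymp(T/(m\log m))^\alpha$. For the second, $T\Delta$ has order $\sqrt{mTD\log m}$, where $D\asymp(T/m)^\alpha$. This proves (a). ∎
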